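# Self-Tuning Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suk and Kpotufe (2021) showed that a nonparametric contextual bandit can profit from the rounds preceding a covariate-shift, without knowing when the shift happens or how large it is. Their procedure never forgets. We ask how much of the past has to be kept.

We determine, up to logarithmic factors, the minimax post-shift regret of policies with $S$ bits of memory. Let $D$ be the ambient dimension, $d$ the dimension of the new covariate distribution, $\alpha$ its margin exponent, and $\gamma$ the transfer exponent. Carrying experience across the shift at resolution $\epsilon$ takes $\epsilon^{-d}$ bits if the new distribution is known from the start, and $\epsilon^{-\min\{D,\alpha+d+\gamma\}}$ bits otherwise. A procedure built on least-recently-used caches attains the optimal rate adaptively. Its total regret is also near optimal on *every individual covariate sequence*, against policies that know the sequence in advance and have polylogarithmically less memory. Under a strong density condition we find a different optimal rate, in which memory and sample size enter through their product.

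## 1 Introduction

In a contextual bandit, a learner observes a covariate, such as a patient's record, chooses one of $K$ actions, and sees the reward of that action only. Under *covariate-shift*, the population changes over time while the rewards given the covariate do not. What was learned on one population then remains true for the next.

Suk and Kpotufe (2021) quantified this benefit for Lipschitz rewards. After $n_P$ rounds with covariates from $P_X$, their procedure's regret over $n_Q$ rounds with covariates from $Q_X$ is, up to logarithmic factors,

$$n_Q\cdot\min\Big\{n_P^{-\frac1{2+\alpha+d+\gamma}},\ n_Q^{-\frac1{2+\alpha+d}}\Big\}^{1+\alpha}.\tag{1}$$

It needs none of $n_P,\alpha,d,\gamma$. It is ready for any $Q_X$ because it keeps statistics on every region it has visited. A learner with limited storage cannot do this, and it must choose what to discard *before* it learns which regions will matter.

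**Algorithmic and Statistical Goals.** We seek the analogue of (1) for policies that carry $S$ bits from one round to the next. We find that ignorance of the shift, which costs nothing in (1), has a polynomial cost in memory. When the past dominates (1), attaining that rate takes about

$$n_P^{\frac{\min\{D,\ \alpha+d+\gamma\}}{2+\alpha+d+\gamma}}\ \text{ bits,}\qquad\text{against}\qquad n_P^{\frac{d}{2+\alpha+d+\gamma}}\ \text{ bits if } Q_X \text{ is known from the start.}$$

So in high ambient dimension, the less useful the past is, the more of it must be remembered. Knowing the change point and the exponents still does not improve the rate.

**Capturing the order of covariates.** With unlimited memory, reordering the covariates leaves the minimax total regret essentially unchanged. With bounded memory the order matters, since a region can be forgotten between two visits. We give an explicit functional of the covariate sequence that characterizes the minimax regret, under any number of shifts.

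**Other Related Work.** The transfer exponent is due to Kpotufe and Martinet (2021). Cai, Cai and Li (2024) obtain sharp bandit transfer rates under a strong density condition, with the whole source dataset available. Elimination of arms along a dyadic tree goes back to Perchet and Rigollet (2013), and Slivkins (2014) treats arbitrary covariate sequences. None of these works restricts memory.

Without covariates, logarithmic memory suffices for near-optimal regret (Liau et al., 2018; Zhu and Huang, 2025), although trade-offs appear under batching (Lyu and Huang, 2026). Zou et al. (2026) bound the regret of policies with few memory states in terms of a compression error. That storing a nonparametric rule takes as many bits as its metric entropy is a familiar obstruction (e.g., Zhu and Lafferty, 2018). It accounts for the term $S^{-1/d}$ below, which we do not regard as new. Closest in spirit, Chen, Papadimitriou and Peng (2022) construct hypothesis classes for which realizable continual PAC learning needs memory linear in the number of tasks. We know of no earlier memory bounds for transfer under covariate-shift, or for individual covariate sequences.

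We borrow several tools. Least-recently-used eviction, analyzed against a clairvoyant competitor with less memory, comes from paging (Sleator and Tarjan, 1985). Admitting an item at random and then tracking all its occurrences is the *sample-and-hold* idea of Estan and Varghese (2002). One of our lower bounds uses the standard argument for random access codes (Nayak, 1999). Another cuts the stream into blocks, as in Shamir (2014), and applies a sub-Gaussian contraction bound of the kind developed by Barnes, Han and Özgür (2020) and Acharya et al. (2020). We prove the versions we need.

Section 2 gives the setup, Section 3 the results, and Section 4 the main procedure with an outline of its analysis. Full proofs are in the appendices.

## 2 Setup

### 2.1 Bandits With Covariate-Shift and Bounded Memory

There are $K\ge2$ arms and $n\ge2$ rounds. The pairs $(X_t,Y_t)\in[0,1]^D\times[0,1]^K$ are independent.

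**Assumption 1 (Covariate shift).** The conditional law of $Y_t$ given $X_t$ does not depend on $t$. We write $f^i(x)\doteq\mathbb E[Y^i_t\mid X_t=x]$.

The last $n_Q=n-n_P$ covariates have law $Q_X$. The first $n_P$ may have arbitrary laws, and $P_X$ denotes the *average* of these laws. We speak of a **single shift** when they all equal $P_X$.

**Definition 1 ($S$-bit policy).** An $S$-bit policy has a state $W_t\in\{0,1\}^S$, with $W_0$ fixed. It plays $\pi_t=a_t(W_{t-1},X_t,\omega)$ and sets $W_t=u_t(W_{t-1},X_t,Y_t^{\pi_t},\omega)$. Here $a_t,u_t$ are arbitrary measurable maps, and $\omega$ is a random seed independent of the data.

Thus our lower bounds allow a free clock, free persistent randomness and unlimited computation. Our procedures use only fresh coin flips.

**Definition 2 (Regret).** The gap of arm $i$ is $\Delta^i(x)\doteq\max_jf^j(x)-f^i(x)$. The post-shift regret and the total regret are

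$$\mathbf R_n^Q\doteq\sum_{t=n_P+1}^n\Delta^{\pi_t}(X_t),\qquad \mathbf R_{0,n}\doteq\sum_{t=1}^n\Delta^{\pi_t}(X_t).$$

### 2.2 Nonparametric Setting

We use the conditions of Suk and Kpotufe (2021). Distances are in $\ell_\infty$. A *cube* of side $r$ is a product of $D$ intervals of length $r$, with or without their endpoints.

**Assumption 2 (Lipschitz $f$).** Each $f^i$ is $\lambda$-Lipschitz, for a known $\lambda\ge1$.

Assumptions 1 and 2 are in force throughout. For dyadic $r\le1$, let $T_r$ be the regular partition of $[0,1]^D$ into cubes of side $r$, called the **bins** of **level** $r$. These partitions are nested and form a tree. We write $T_r(x)$ for the bin containing $x$.

**Definition 3 (Support complexity).** $Q_X$ has box dimension $(C_d,d)$, with $1\le d\le D$, if its support meets at most $C_dr^{-d}$ bins of each level $r$.

**Definition 4 (Margin condition).** Let $\delta_f(x)$ be the smallest positive gap at $x$, or $\infty$ if there is none. The margin condition $(C_\alpha,\alpha)$ holds if $Q_X(\delta_f\le u)\le C_\alpha u^\alpha$ for all $u>0$.

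**Definition 5 (Transfer exponent).** $P_X$ has transfer exponent $\gamma\in[0,\infty)$, with constant $C_\gamma\in(0,1]$, if $P_X(B)\ge C_\gamma r^\gamma Q_X(B)$ for every cube $B\subset[0,1]^D$ of side $r$.

## 3 Results Overview

Let $\ell\doteq\lceil\log(Kn)\rceil$, with natural logarithms. The optimal resolution is

$$\epsilon(n_P,n_Q,S)\doteq\max\Big\{S^{-1/d},\ \min\big\{n_Q^{-\frac1{2+\alpha+d}},\ \epsilon_P\big\}\Big\},$$

where the resolution inherited from the past is

$$\epsilon_P\doteq\max\Big\{(C_\gamma n_P)^{-\frac1{2+\alpha+d+\gamma}},\ \min\big\{S^{-1/D},\ (C_\gamma S)^{-\frac1{\alpha+d+\gamma}}\big\}\Big\}.\tag{2}$$

We set $\epsilon_P=\infty$ if $n_P=0$ or if there is no finite transfer exponent.

**Adaptive Bandits.** Algorithm 1 of Section 4 takes as input only $K,D,\lambda,n$ and an integer capacity $s\ge\ell$.

**Theorem 1.** *Algorithm 1 is an $O((K+D)\ell^3s)$-bit policy. Under Definitions 3–5,*

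$$\mathbb E\,\mathbf R_n^Q\le C\,n_Q\cdot\epsilon\Big(\frac{n_P}{K\ell},\frac{n_Q}{K\ell},\frac s{\ell^2}\Big)^{1+\alpha},$$

*where $C$ depends only on $\lambda,\alpha,C_\alpha,C_d$.*

**Theorem 2.** *Let $C_d\ge2$ and $C_\alpha\ge4^\alpha$. There is $c>0$, depending only on $D,d,\alpha,\gamma$, such that the following holds for all $C_\gamma\le c$, $n_P\ge0$ and $n_Q,S\ge1$. For every $S$-bit policy, some single-shift instance satisfying Definitions 3–5 has*

$$\mathbb E\,\mathbf R_n^Q\ge c\,n_Q\cdot\epsilon(n_P,n_Q,S)^{1+\alpha}.$$

*This remains true if the policy knows $P_X$ and all parameters, and is told $Q_X$ when the shift occurs.*

For fixed $K$ and $D$, the bounds match up to logarithmic factors in every regime of $n_P,n_Q,S$ and $C_\gamma\le c$. We do not claim that the logarithms or the dependence on $K$ are optimal.

**Corollary 1 (Memory needed for the unconstrained rate).** *Fix $K,D$ and the constants as in Theorem 2. Suppose the first term of the minimum in (1) is polynomially smaller than the second. Up to logarithmic factors, the least memory with which (1) can be attained is*

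$$n_P^{\kappa/(2+\alpha+d+\gamma)},\qquad \kappa\doteq\min\{D,\alpha+d+\gamma\}.$$

*If $Q_X$ is known from the first round, the same holds with $d$ in place of $\kappa$.*

For example, take $d=\alpha=1$, $\gamma=6$ and $D\ge8$. The two requirements are then $n_P^{0.8}$ and $n_P^{0.1}$ bits. The gap is polynomial even at $\gamma=0$, provided $\alpha>0$ and $D>d$.

**Remark 1 (Where $\kappa$ comes from).** At resolution $\epsilon$, a difficult $Q_X$ spreads mass $\epsilon^\alpha$ over $\epsilon^{-d}$ bins of small margin. The transfer condition only guarantees each of these bins a $P_X$-mass of order $\epsilon^{\alpha+d+\gamma}$. Up to $\epsilon^{-\kappa}$ bins can have that much mass, and nothing observed before the shift singles out the relevant ones.

**Remark 2 (Multiple shifts).** Theorem 1 constrains only the average past distribution. Suppose the past phases have lengths $n_j$ and exponents $\gamma_j$, with a common constant. By Jensen's inequality, $P_X$ then has the aggregate exponent $\bar\gamma=\sum_j\gamma_jn_j/n_P$ of Suk and Kpotufe (2021). So Theorem 1 covers their multiple-shift setting.

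**Arbitrary Covariate Sequences.** Now let $\mathbf x=(x_1,\dots,x_n)$ be any fixed sequence of covariates. Define

$$V_S(\mathbf x)\doteq\inf_{\pi}\sup\ \mathbb E\,\mathbf R_{0,n}.$$

The infimum is over $S$-bit policies, which may be designed for $\mathbf x$. The supremum is over reward laws satisfying Assumptions 1 and 2.

For an interval of rounds $I$, let $N_I(B)$ count the visits to $B$ during $I$. The **load** of $I$, at level $r$ and rate $q$, is

$$H_{r,q}(I)\doteq\sum_{B\in T_r}\min\{1,\,qN_I(B)\}.$$

Define

$$\Phi_s(\mathbf x)\doteq\max_{r\text{ dyadic}}\ \max_{I_1,\dots,I_p}\ \frac1r\sum_{j=1}^pH_{r,r^2}(I_j).$$

The inner maximum is over partitions of $[n]$ into consecutive intervals with $H_{r,r^2}(I_j)\ge s$ for all $j\ge2$. Informally, $\Phi_s$ is the cost of relearning a level from scratch whenever $s$ bins' worth of data has gone by.

**Theorem 3.** *For every $\mathbf x$, Algorithm 1 satisfies $\mathbb E\,\mathbf R_{0,n}\le C\lambda K\ell^2\,\Phi_{s-1}(\mathbf x)$, with $C$ absolute. Conversely,*

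$$V_S(\mathbf x)\ge2^{-D-7}\,\Phi_{2^{D+3}S}(\mathbf x).$$

*Hence, with $s=\max\{\ell,2^{D+3}S+1\}$, Algorithm 1 has expected regret $O(2^D\lambda K\ell^2)\cdot V_S(\mathbf x)$ on all sequences simultaneously.*

Foreknowledge of the covariates is therefore worth only logarithmic factors for total regret. By Corollary 1, it is worth polynomial factors for post-shift regret.

**Remark 3 (Shifts can help).** If any $n$ covariates are presented in depth-first order along the tree, polylogarithmic memory gives regret $\tilde O(n^{(D+1)/(D+2)})$. Yet some such collections, when evenly interleaved, force regret $\Omega(nS^{-1/D})$. See Appendix B.

**The Strong Density Case.** Suk and Kpotufe (2021) also study the following condition.

**Assumption 3 (Bounded mass).** $D=d$, and $Q_X(B)\ge c_dr^d$ for every cube $B\subset[0,1]^d$ of side $r$, where $c_d\in(0,1]$.

Let $e_\gamma(N,S)\doteq\max\big\{N^{-\frac1{2+d+\gamma}},(NS)^{-\frac1{2+2d+\gamma}}\big\}$, and

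$$\epsilon'(n_P,n_Q,S)\doteq\max\Big\{S^{-\frac1{d-\alpha}},\ \min\{e_0(n_Q,S),\ e_\gamma(n_P,S)\}\Big\}.$$

**Theorem 4.** *Consider a single shift under Assumption 3 and Definitions 4–5, with $\alpha<d$.*

*(a) Algorithm 2 of Appendix D takes the same inputs as Algorithm 1, uses $O((K+d)\ell s)$ bits, and satisfies*

$$\mathbb E\,\mathbf R_n^Q\le Cn_Q\cdot\epsilon'\Big(\frac{n_P}{K\ell},\frac{n_Q}{K\ell},s\Big)^{1+\alpha}.$$

*(b) Suppose $\alpha\le1$, $C_\alpha\ge(4d)^\alpha$ and $C_\gamma\le4^{-d}/2$. Then every $S$-bit policy has $\mathbb E\,\mathbf R_n^Q\ge c\,n_Q\cdot\epsilon'(n_P,n_Q,S)^{1+\alpha}$ on some instance.*

*The constants $C,c>0$ do not depend on $n_P,n_Q,s,S,K$.*

Here a good decision rule can be written down in about $\epsilon^{\alpha-d}$ bits, but finding it at the unconstrained rate takes $\epsilon^{-d}$ bits. Between these two values, memory can be exchanged for rounds at a constant product. The lower bound uses regions where arms tie exactly, which Definition 4 permits.

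## 4 Algorithms and Analysis Overview

### 4.1 Algorithm Overview

Let $J\doteq\lceil\log_2n\rceil$ and $\mathcal R\doteq\{1,\frac12,\dots,2^{-J}\}$. The set $\mathcal R$ indexes both levels and sampling rates. Let $L_r\doteq12K\ell/r^2$.

**Definition 6 (Records).** A record for a bin $B$ of level $r$ consists of a counter, a candidate set $\mathcal I_B$ (initially $[K]$), and integers $A_B^1,\dots,A_B^K$ (initially $0$). Suppose $\pi_t$ was drawn uniformly from a set $\mathcal I_t$. To **feed** the record at round $t$:

- draw $Z_t\sim\mathrm{Ber}(Y_t^{\pi_t})$ and add $|\mathcal I_t|Z_t$ to $A_B^{\pi_t}$;
- replace $\mathcal I_B$ by $\mathcal I_B\cap\mathcal I_t$.

After $L_r$ feedings the record is **complete**. We then set $\hat f^i=A^i_B/L_r$ and eliminate from $\mathcal I_B$ every arm $i$ with $\hat f^i<\max_{j\in\mathcal I_B}\hat f^j-4\lambda r$.

> **Algorithm 1: Cached Adaptive Bandits**
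>
> For each $(r,q)\in\mathcal R^2$, keep an ordered list $\mathcal L_{r,q}$ of at most $9s$ bins of level $r$, initially empty. At each round $t$:
>
> 1. **Update the lists.** Draw $U_t$ uniformly from $[0,1]$. For every $r$ and every $q\ge U_t$, move or insert $T_r(X_t)$ at the front of $\mathcal L_{r,q}$. Drop the last entry if the list overflows.
> 2. **Forget.** Erase the records of bins that are in no list. Give a blank record to each listed bin that has none.
> 3. **Choose a level.** Let $r_t$ be the largest $r\in\mathcal R$ such that $T_r(X_t)$ has no complete record.
> 4. **Play** a uniformly random arm from $\mathcal I_t\doteq\bigcap_{r>r_t}\mathcal I_{T_r(X_t)}$. Use $\mathcal I_t=[K]$ if $r_t=1$ or the intersection is empty.
> 5. **Feed** the record of $T_{r_t}(X_t)$, if it has one.

Step 3 is well defined because $L_{2^{-J}}>n$. There are $O(\ell^2s)$ list entries, and each takes $O((D+K)\ell)$ bits with its address and record. This gives the memory bound in Theorem 1.

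**Remark 4 (Why several rates).** The lists with $q=1$ hold recent bins, which is what learning $Q_X$ requires. A stream of rare covariates can flush these lists, however. The lists with $q\approx s/n_P$ retain the bins that were frequent over the whole past. Those with $q=r^2$ admit a bin once its visits have cost about as much as learning it would. Keeping all rates avoids any dependence on $n_P$.

### 4.2 Outline for the Proof of Theorem 1

Call round $t$ **$r$-coarse** if $r_t\ge r$.

**• Relating regret to the chosen level.** Forgetting loses information but never causes a wrong elimination. Hence the regret of round $t$ is at most $16\lambda r_t$ (Lemma 1), and it suffices to count coarse rounds.

**• Counting coarse rounds.** Suppose an interval has load $H_{r,q}\le s$. Then only the first $O(L_r+\ell/q)$ visits to each level-$r$ bin in that interval can be $r$-coarse (Lemma 2). This holds whatever happened before the interval, and for every covariate sequence.

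**• Choosing the interval and rate.** Taking $I=(n_P,n]$ and $q=1$ gives the $n_Q$ term. Taking $I=[n]$, with $q=1$ or $q\approx s/n_P$, gives the two branches of (2). Taking $q=r^2$ on a greedy partition of $[n]$ gives the upper bound of Theorem 3. These choices occur only in the analysis.

## Appendix A. Proof of Theorem 1

We use two standard inequalities.

- *Freedman (1975).* If martingale differences satisfy $|\xi_t|\le b$ and have total conditional variance at most $v$, then $\mathbb P(|\sum_t\xi_t|\ge x)\le2\exp(-x^2/(2v+2bx/3))$.
- *Chernoff.* If $N$ is a sum of independent Bernoulli variables with $\mathbb EN=\mu$, then $\mathbb P(N\ge x)\le2^{-x}$ for $x\ge6\mu$, and $\mathbb P(N\le\mu/2)\le e^{-\mu/8}$.

Note that $|\mathcal R|\le n$, $\ell\ge2$ and $e^{-\ell}\le1/(2n)$. In each proof, $\lesssim$ hides constants of the kind allowed in the theorem being proved.

**Justifying Arm Eliminations.**

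**Lemma 1.** *With probability at least $1-1/(4n^2)$, every complete record of a bin $B$ of level $r$ satisfies:*

1. *$\mathcal I_B$ contains every arm that is optimal at some point of $B$;*
2. *$\Delta^i(x)\le8\lambda r$ for all $i\in\mathcal I_B$ and $x\in B$.*

*On this event, $\Delta^{\pi_t}(X_t)\le16\lambda r_t$ for all $t$.*

*Proof.* Each round feeds at most one record, so we may index records by the round $a$ of their first feeding. Fix $a$ and an arm $i$, and set

$$\xi_t=\mathbb 1\{t\text{ feeds record }a,\ i\in\mathcal I_t\}\,\big(|\mathcal I_t|\,\mathbb 1\{\pi_t=i\}Z_t-f^i(X_t)\big).$$

The first indicator is determined before $\pi_t$ is drawn. Condition on the history just before $\pi_a$ is drawn, which fixes the record's level $r$. The $\xi_t$ are then martingale differences bounded by $K$, with total conditional variance at most $KL_r$. Hence

$$\mathbb P\Big(\Big|\sum_t\xi_t\Big|\ge rL_r\Big)\le2\exp\Big(-\frac{3L_rr^2}{8K}\Big)\le2(Kn)^{-4}.$$

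Take a union bound over $(a,i)$ and work on the resulting event. An arm still in $\mathcal I_B$ just before elimination belonged to $\mathcal I_t$ at all $L_r$ feedings. For such arms,

$$|\hat f^i-f^i(x)|\le r+\lambda r\le2\lambda r\qquad\text{for all }x\in B.$$

We now induct on completion times. Whenever $B$ is fed, $\mathcal I_t$ is an intersection of candidate sets of complete records of its ancestors. So an arm $i^*$ that is optimal at $x\in B$ is still in $\mathcal I_B$ just before elimination. It survives, since $\hat f^{i^*}\ge f^j(x)-2\lambda r\ge\hat f^j-4\lambda r$ for every $j\in\mathcal I_B$. Any survivor $i$ satisfies $f^i(x)\ge\hat f^{i^*}-6\lambda r\ge f^{i^*}(x)-8\lambda r$.

The last claim is trivial if $r_t=1$. Otherwise apply (2) at level $2r_t$. ∎

**Counting Coarse Rounds.** Let $\tau_{r,q}\doteq2L_r+5\ell/q$.

**Lemma 2.** *Given the covariates, the following holds with probability at least $1-1/(4n^2)$, for all intervals $I$ and all $r,q\in\mathcal R$ with $H_{r,q}(I)\le s$. Every $r$-coarse round $t\in I$ is among the first $\tau_{r,q}$ visits to $T_r(X_t)$ in $I$.*

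*Proof.* Say that round $t$ *$q$-marks* the bins containing $X_t$ if $U_t\le q$. We need two events.

First, the number of level-$r$ bins that are $q$-marked during $I$ is a sum of independent Bernoulli variables, with mean at most $H_{r,q}(I)\le s$. It reaches $9s$ with probability at most $2^{-9s}\le(2n)^{-6}$. There are at most $n^4$ triples $(I,r,q)$.

Second, fix a round $a$ and $r,q\in\mathcal R$. Consider the first $5\ell/q$ visits to $T_r(X_a)$ from round $a$ on, if there are that many. None of them is $q$-marked with probability at most $e^{-5\ell}\le(2n)^{-5}$. There are at most $n^3$ triples $(a,r,q)$.

Exclude all these failures. Fix $I,r,q$ as in the statement and a bin $B\in T_r$ with more than $\tau_{r,q}$ visits in $I$. Fewer than $9s$ bins of level $r$ are $q$-marked during $I$, so the same is true at every coarser level. A bin leaves a list only after $9s$ other bins have been placed ahead of it.

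Let $u$ be the first $q$-marked visit to $B$ in $I$, which is among its first $5\ell/q$ visits. Then $B$ and all its ancestors keep their records from round $u$ to the end of $I$. From round $u$ on, each $r$-coarse visit to $B$ feeds one of these records, and together they accept at most $\sum_{r'\ge r}L_{r'}\le2L_r$ feedings. Once a visit from $u$ on is not $r$-coarse, all these records are complete, so no later visit in $I$ is $r$-coarse. ∎

Let $G$ be the intersection of the events of Lemmas 1 and 2, so that $\mathbb P(G^c)\le n^{-2}$.

**Integrating over the Margin Distribution.** Write $g_t=\Delta^{\pi_t}(X_t)$ and fix $\epsilon\ge2^{-J}$. If $g_t>16\lambda\epsilon$, then $8\lambda r<g_t\le16\lambda r$ for some $r\in\mathcal R$ with $r>\epsilon$. On $G$ this forces $r_t\ge r$. Thus, on $G$,

$$g_t\le16\lambda\epsilon\,\mathbb 1\{\delta_f(X_t)\le16\lambda\epsilon\}+16\lambda\sum_{r\in\mathcal R,\,r>\epsilon}r\,\mathbb 1\{r_t\ge r\}.\tag{3}$$

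Take $\epsilon=2C_d\cdot\epsilon\big(\frac{n_P}{K\ell},\frac{n_Q}{K\ell},\frac s{\ell^2}\big)$. Then $\epsilon\ge n^{-1/(2+\alpha+d)}$, and $C_dr^{-d}\le s/2$ for all $r>\epsilon$. In particular, the regret on $G^c$ contributes at most $n_Qn^{-2}\le n_Q\epsilon^{1+\alpha}$.

Let $\nu_r$ count the $r$-coarse rounds after $n_P$. By (3) and the margin condition,

$$\mathbb E\,\mathbf R_n^Q\lesssim n_Q\epsilon^{1+\alpha}+\sum_{r>\epsilon}r\,\mathbb E[\nu_r\mathbb 1_G].\tag{4}$$

By the definition of $\epsilon$, one of the following two cases holds.

*Case 1: $\epsilon^{2+\alpha+d}\ge K\ell/n_Q$.* Take $I=(n_P,n]$ and $q=1$. The load is at most $C_dr^{-d}\le s$. By Lemma 2, on $G$ we have $\nu_r\le C_dr^{-d}\tau_{r,1}\lesssim K\ell r^{-2-d}$. The sum in (4) is therefore $\lesssim K\ell\epsilon^{-1-d}\le n_Q\epsilon^{1+\alpha}$.

*Case 2: $\epsilon^{2+\alpha+d+\gamma}\ge K\ell/(C_\gamma n_P)$, and either (i) $\epsilon^{-D}\le s$ or (ii) $\epsilon^{\alpha+d+\gamma}\ge\ell^2/(C_\gamma s)$.* Take $I=[n]$.

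- Under (i), take $q=1$. The load is at most $r^{-D}\le s$.
- Under (ii), take the largest $q\in\mathcal R$ with $qn_P\le s/2$. It exists, and $1/q\le1+4n_P/s$. The load is at most $qn_P+C_dr^{-d}\le s$.

On $G$, a round $t>n_P$ can then be $r$-coarse only if $N_{[n_P]}(T_r(X_t))<\tau_{r,q}$.

For a fixed bin $B$, the count $N_{[n_P]}(B)$ has mean $\mu=n_PP_X(B)$ and variance at most $\mu$. Hence $\mathbb P(N_{[n_P]}(B)<\tau_{r,q})\le4\tau_{r,q}/\mu$. This follows from Chebyshev's inequality if $\mu\ge2\tau_{r,q}$, and is trivial otherwise. Since $X_t$ is independent of the earlier covariates,

$$\frac{\mathbb E[\nu_r\mathbb 1_G]}{n_Q}\le\frac{4\tau_{r,q}}{n_P}\sum_{B\in T_r:\,Q_X(B)>0}\frac{Q_X(B)}{P_X(B)}\le\frac{4C_d\,\tau_{r,q}\,r^{-d-\gamma}}{C_\gamma n_P}.$$

Now multiply by $r$ and sum, using $d\ge1$ and $|\mathcal R|\lesssim\ell$:

$$\frac1{n_Q}\sum_{r>\epsilon}r\,\mathbb E[\nu_r\mathbb 1_G]\lesssim\frac{K\ell\,\epsilon^{-1-d-\gamma}}{C_\gamma n_P}+\frac{\ell^2\,\epsilon^{1-d-\gamma}}{C_\gamma s}.$$

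The second term is absent under (i). Each term that is present is at most $\epsilon^{1+\alpha}$. ∎

**Known $Q_X$.** Suppose the lists admit only bins that meet the support of $Q_X$. The lists of levels $r>\epsilon$ then never overflow. So the conclusion of Lemma 2 holds for these bins with $I=[n]$ and $q=1$, and Case 2 needs neither (i) nor (ii). Theorem 1 therefore holds with the inner minimum of (2) deleted. This is the upper bound in the last claim of Corollary 1.

## Appendix B. Arbitrarily Many Shifts

**Proof of the upper bound in Theorem 3.** Let $r_0$ be the largest dyadic number with $r_0^2n\le1$. The trivial partition gives $\Phi_{s-1}\ge nr_0$ at level $r_0$, and $\Phi_{s-1}\ge1$ at level $1$.

Fix a dyadic $r>r_0$, so that $r^2\in\mathcal R$. Go backwards from round $n$, and close an interval as soon as its load $H_{r,r^2}$ reaches $s-1$. One round adds at most $1$ to a load. So this yields a partition that is admissible for $\Phi_{s-1}$ and whose loads are all at most $s$.

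Since $\tau_{r,r^2}\le29K\ell/r^2$, Lemma 2 gives, on $G$,

$$r\cdot\#\{t:r_t\ge r\}\le r\sum_j\sum_{B\in T_r}\min\{N_{I_j}(B),\tau_{r,r^2}\}\le29K\ell\,\Phi_{s-1}.$$

Sum (3) over $t$ with $\epsilon=r_0$, bounding its first indicator by $1$. There are $O(\ell)$ levels, and $G^c$ contributes at most $1/n$. ∎

**Details for Remark 3.** In depth-first order, the visits to any bin are consecutive. Each cut of $[n]$ therefore raises the total load by at most $1$. For a partition admissible for $\Phi_2$, the total load $\Sigma$ satisfies $\Sigma\le H_{r,r^2}([n])+p-1$ and $\Sigma\ge2(p-1)$. Hence

$$\Phi_2\le2\max_r\min\{r^{-D-1},rn\}\le2n^{(D+1)/(D+2)}.$$

For the interleaved order, let $n=h^{-2-D}$ with $h$ dyadic. Cycle through the centers of $T_h$ by counting in base $2^D$, with the least significant digit selecting the child of the root. For $r\ge h$, every aligned block of $r^{-2-D}$ rounds then has load $r^{-D}$. For $s\le h^{-D}$, the largest $r$ with $r^{-D}\ge s$ gives $\Phi_s\ge nr\ge ns^{-1/D}/2$. For larger $s$, the trivial partition at level $h$ gives the same bound.

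## Appendix C. Lower Bounds

### C.1 Common Tools

In all our instances, arms $2,\dots,K$ pay exactly $1/2$. Arm 1 is Bernoulli, with mean $1/2$ plus a sum of signed bumps with disjoint supports. An action at $x$ is thus a guess of the sign of $f^1(x)-1/2$, and a wrong guess costs $|f^1(x)-1/2|$.

We bound the regret averaged over a finite prior, so we may fix the seed $\omega$ and treat the policy as deterministic. We also let it observe $Y_t^1$ in every round.

Let $\mathrm{MI}$ denote mutual information in nats. If $\sigma$ is a uniform sign and $\hat\sigma$ is a function of $V$, Pinsker's inequality gives

$$\mathbb P(\hat\sigma\ne\sigma)\ge\tfrac12-\sqrt{\mathrm{MI}(\sigma;V)/2}\ge\tfrac14-\tfrac12\mathrm{MI}(\sigma;V).\tag{5}$$

We use three further facts.

- For independent $\sigma_j$, we have $\sum_j\mathrm{MI}(\sigma_j;V)\le\mathrm{MI}((\sigma_j)_j;V)$.
- A state has entropy at most $S$.
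- A reward with mean $1/2\pm a$ adds at most $\mathrm{KL}(\mathrm{Ber}(1/2\pm a)\,\|\,\mathrm{Ber}(1/2))\le4a^2$ to the information about the signs.

For $h=2^{-k}$ and $B\in T_h$, let $\varphi_B(x)=\frac12\mathrm{dist}(x,\mathbb R^D\setminus B)$. For $\theta\in\{-1,0,1\}^{T_h}$, the function $f^1_\theta=\frac12+\sum_B\theta_B\varphi_B$ is 1-Lipschitz. Each $\varphi_B$ equals $h/4$ at the center of $B$ and vanishes on the grid $\Gamma=h\mathbb Z^D\cap[0,1]^D$.

An interval of length $\rho>h$ contains at least $\rho/(2h)$ multiples of $h$, and $|\Gamma|\le(2/h)^D$. Therefore

$$\mathrm{Unif}(\Gamma)(B)\ge(\rho/4)^D\qquad\text{for every cube }B\subset[0,1]^D\text{ of side }\rho>h.\tag{6}$$

### C.2 Proof of Theorem 2

We build a single $P_X$ that satisfies the transfer condition with respect to many targets, whose difficult regions are disjoint. Write $C_\gamma=c_0w$ with $w\le1$, where $c_0$ is a constant fixed below.

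**The targets.** Let $h=2^{-k}$. Name each bin of $T_h$ by a $k\times D$ array of bits, whose $j$th row holds the $j$th binary digits of the coordinates.

In row $j$, declare $\lfloor jd\rfloor-\lfloor(j-1)d\rfloor$ positions *inner*. List the other positions row by row and declare the last $u$ of them *outer*, where $u\ge0$ is the largest integer with

$$2^u\le\min\{h^{-(D-d)},\ h^{-\alpha-\gamma}/w\}.\tag{7}$$

Set all remaining positions to zero. For $v\in\{0,1\}^u$, let $\mathcal A_v$ be the set of centers of the bins with outer digits $v$. It has $m=2^{\lfloor kd\rfloor}\ge h^{-d}/2$ points. Let $\mathcal A=\bigcup_v\mathcal A_v$, and define

$$Q_v=h^\alpha\,\mathrm{Unif}(\mathcal A_v)+(1-h^\alpha)\,\delta_0,$$

where $\delta_0$ is the point mass at the origin.

Give independent uniform signs $\sigma=(\sigma_v)_v$ to the bins centered in $\mathcal A$, and set $\theta_B=0$ elsewhere. The support of $Q_v$ meets at most $2r^{-d}$ bins of each level $r$. We have $\delta_f=h/4$ on $\mathcal A_v$ and $\delta_f(0)=\infty$. So Definitions 3 and 4 hold.

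**The source.** Let $\mu_0$ put mass $wh^{\alpha+\gamma}/m$ on each point of $\mathcal A$. Its total mass is at most $1$ by (7). We claim there is a measure $\mu_1$ on $\Gamma$, of bounded total mass, such that for all $v$ and all cubes $B$ of side $\rho$,

$$(\mu_0+\mu_1)(B)\gtrsim w\rho^\gamma h^\alpha\,\mathrm{Unif}(\mathcal A_v)(B).\tag{8}$$

If $\rho\le h$ or $\gamma=0$, then $\mu_0$ alone suffices. So assume $\gamma>0$ and $2^{-j}<\rho\le2^{1-j}$, with $1\le j\le k$. The cube meets at most $3^D$ bins of level $2^{-j}$, so $\mathrm{Unif}(\mathcal A_v)(B)\le2\cdot3^D\rho^d$. It is enough to ensure that $\mu_1(B)\gtrsim wh^\alpha\rho^{d+\gamma}$ whenever $B$ meets $\mathcal A$.

If $D\le d+\gamma$, take $\mu_1=\mathrm{Unif}(\Gamma)$ and apply (6).

Suppose instead that $D>d+\gamma$. For each $1\le j\le k$ and each level-$2^{-j}$ bin meeting $\mathcal A$, put mass $wh^\alpha2^{-j(d+\gamma)}$ on each of its corners. A cube of side greater than $2^{-j}$ that meets such a bin contains one of its corners, which gives the required bound.

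To bound the total mass, let $u_j$ count the outer positions in the first $j$ rows. At most $2^{jd+u_j}$ bins of level $2^{-j}$ meet $\mathcal A$. The last $k-j$ rows have at least $(k-j)(D-d)-1$ positions that are not inner, so $2^{u_j}\le1+2^{u+1-(k-j)(D-d)}$. The total mass is thus at most

$$2^Dwh^\alpha\sum_{j=1}^k2^{u_j-j\gamma}\le2^D\sum_{j=1}^k2^{-j\gamma}+2^{D+1}\,wh^{\alpha+\gamma}2^u\sum_{j=1}^k2^{-(k-j)(D-d-\gamma)}.$$

By (7), this is bounded independently of $h$ and $w$, which proves the claim.

Let $P_X=c_1(\mu_0+\mu_1)+p_0\delta_0$, where $p_0$ normalizes and the constant $c_1\le1$ is small enough that $p_0\ge1/2$. By (8), $P_X(B)\ge c_0w\rho^\gamma Q_v(B)$ for all $v$ and $B$. Here $c_0\le1/2$ depends only on $D,d,\gamma$. So Definition 5 holds.

**What the state can know.** Draw $v$ uniformly. The joint law of $(\sigma,W_{n_P})$ does not depend on $v$. Only covariates in $\mathcal A$ give informative rewards, and $P_X(\mathcal A)\le2^uwh^{\alpha+\gamma}$. Therefore

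$$\mathbb E_v\,\mathrm{MI}(\sigma_v;W_{n_P})\le2^{-u}\,\mathrm{MI}(\sigma;W_{n_P})\le\min\{2^{-u}S,\ wn_Ph^{2+\alpha+\gamma}\}.$$

Under $Q_v$, each further round adds at most $h^{2+\alpha}$ to the information about $\sigma_v$. This holds even if the policy now knows $v$. Also, $2^{-u}\le2\max\{h^{D-d},wh^{\alpha+\gamma}\}$. So for every $t>n_P$,

$$\frac{\mathbb E_v\mathrm{MI}(\sigma_v;W_{t-1})}m\le4\min\Big\{Sh^d,\ n_Qh^{2+\alpha+d}+\min\big\{wn_Ph^{2+\alpha+d+\gamma},\ \max\{Sh^D,wSh^{\alpha+d+\gamma}\}\big\}\Big\}.$$

Let $\epsilon=\epsilon(n_P,n_Q,S)\le1$, and let $h$ be the largest dyadic number at most $c_0\epsilon/32$. If $\epsilon=S^{-1/d}$, then $Sh^d\le1/32$. Otherwise $\epsilon\le n_Q^{-1/(2+\alpha+d)}$ and $\epsilon\le\epsilon_P$, so both summands in the second entry are at most $1/32$. In either case the right side is at most $1/4$.

By (5), the action prescribed by $W_{t-1}$ is wrong at a uniform point of $\mathcal A_v$ with probability at least $1/8$. Given $v$, the covariate $X_t$ is independent of $(\sigma,W_{t-1})$. So each post-shift round costs at least $h^\alpha\cdot\frac h4\cdot\frac18$ on average. ∎

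Taking $u=0$ gives a single, known target. The same argument then proves the bound with the inner minimum of (2) deleted, which completes the proof of Corollary 1.

### C.3 Proof of the Lower Bound in Theorem 3

A policy might store parities of many signs, so that relearning some bins reveals others. We control this by ordering the bins according to when they could be relearned.

Fix a level $r$ and a partition admissible for $\Phi_{2^{D+3}S}$. Split $T_r$ into $2^D$ classes according to the parities of the bins' integer coordinates. Distinct bins of a class $\mathcal C$ are at distance at least $r$. With independent uniform signs $\sigma_B$, set

$$f^1=\tfrac12+\sum_{B\in\mathcal C}\sigma_B\psi_B,\qquad\psi_B(x)=\tfrac12\big(\tfrac r2-\mathrm{dist}(x,B)\big)_+.$$

The sets $\{\psi_B>0\}$ are disjoint, $f^1$ is 1-Lipschitz, and $\psi_B=r/4$ on $B$.

**Early rounds.** Fix an interval $I$ of the partition, and let $W$ be the state entering it. Call a round $t\in I$ with $\psi_B(x_t)>0$ *early for $B$* if

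$$\sum_{t'\in I,\ t'\le t}\psi_B(x_{t'})^2\le\tfrac1{16},$$

and *late for $B$* otherwise. Let $b_B=\min\{1,r^2N_I(B)\}$. We claim that

$$\sum_{t\text{ early for }B}\psi_B(x_t)\ge\frac{b_B}{8r}.\tag{9}$$

If $B$ has no late round, the sum is at least $rN_I(B)/4$. If it has one and $r\le1/2$, the squares over early rounds add up to at least $3/64$, so the sum is at least $3/(16r)$. If $r=1$, the first round of $I$ is early and contributes $1/4$. This proves (9).

**Sharing out the memory.** Order the bins of $\mathcal C$ by their first late round, placing those with none last. Let $\mathbf Y_B$ be the rewards of the rounds early for $B$, and let $\mathbf Y=(\mathbf Y_B)_B$. By the chain rule, the numbers $\iota_B=\mathrm{MI}(\sigma_B;W\mid\mathbf Y,\sigma_{<B})$ satisfy

$$\sum_B\iota_B=\mathrm{MI}(\sigma;W\mid\mathbf Y)\le S.$$

For the first interval, this sum is $0$. The pairs $(\sigma_B,\mathbf Y_B)$ are independent across bins, so

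$$\mathrm{MI}(\sigma_B;W,\mathbf Y,\sigma_{<B})=\mathrm{MI}(\sigma_B;\mathbf Y_B)+\iota_B\le\tfrac14+\iota_B.$$

Let $t$ be early for $B$. Every late round of $I$ before $t$ belongs to a bin preceding $B$. Hence $\pi_t$ is a function of $(W,\mathbf Y,\sigma_{<B})$ and of noise independent of $(\sigma,W,\mathbf Y)$. By (5), it is wrong with probability at least $(1/8-\iota_B/2)_+$.

By (9) and $b_B\le1$, the expected regret in $I$ is at least

$$\frac1{64r}\sum_{B\in\mathcal C}(b_B-4\iota_B).$$

Now draw $\mathcal C$ uniformly among the $2^D$ classes. The bound becomes at least $\frac1{64r}(2^{-D}H_{r,r^2}(I)-4S)$, with no $4S$ term for the first interval. By admissibility, this is at least $2^{-D-7}H_{r,r^2}(I)/r$. Summing over the intervals finishes the proof. ∎

## Appendix D. Bounded Mass Assumption

### D.1 Proof of Theorem 4(a)

Under Assumption 3, every bin is visited regularly. We can therefore scan the bins a few at a time and keep only those in which an arm is eliminated.

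> **Algorithm 2: Scanning Bandits**
>
> Process the levels $r=1,\frac12,\dots$ in turn. Split $T_r$, in lexicographic order, into $\lceil r^{-d}/s\rceil$ groups of at most $s$ bins. One group is *active* at a time, and its bins start with blank records. At each round $t$:
>
> 1. Let $\mathcal I_t$ be the intersection of the sets $\mathcal I_B$ over *saved* records with $X_t\in B$. Use $[K]$ if there are none or the intersection is empty. Play uniformly from $\mathcal I_t$.
> 2. If $X_t$ lies in an active bin with an incomplete record, feed that record.
> 3. If the record completes and its elimination step removes an arm, save it. If $s$ records are already saved, stop scanning for good instead.
> 4. If scanning continues and all active records are complete, erase the unsaved ones and activate the next group.

At most $2s$ records are held, which gives the memory bound. Let $r_t$ be the level being scanned at the start of round $t$, frozen if scanning stops. Set $\epsilon=C_0\,\epsilon'\big(\frac{n_P}{K\ell},\frac{n_Q}{K\ell},s\big)$ for a large constant $C_0$. Then $\epsilon\ge n^{-1/(2+d)}$.

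**Regret of a round.** While $B$ is being fed, $\mathcal I_t$ is a fixed intersection of candidate sets of its ancestors. So the proof of Lemma 1 applies. A record that eliminates nothing ends with $\mathcal I_B$ equal to that intersection, so erasing it loses nothing. Thus $\Delta^{\pi_t}(X_t)\le16\lambda r_t$ on the event of Lemma 1. Here $r_t$ is independent of $X_t$, so the margin condition gives

$$\mathbb E\,\Delta^{\pi_t}(X_t)\lesssim\mathbb E\,r_t^{1+\alpha}+n^{-2}\qquad\text{for }t>n_P.\tag{10}$$

**Few records are saved.** On the same event, an arm eliminated in a bin $B$ of level $r$ has gap in $(0,16\lambda r]$ throughout $B$. Hence $B\subset\{\delta_f\le16\lambda r\}$, and there are at most $C_\alpha(16\lambda r)^\alpha/(c_dr^d)$ such bins. Over all levels $r>\epsilon$, the total is $O(\epsilon^{\alpha-d})$, which is at most $s$ for large $C_0$. So scanning does not stop at these levels.

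**Duration of the scan.** Fix $r>\epsilon$. Consider windows of $\lceil2L_r/(c_dr^d)\rceil$ consecutive rounds after the shift, and windows of $\lceil2L_r/(C_\gamma c_dr^{d+\gamma})\rceil$ consecutive rounds before it. A given level-$r$ bin gets fewer than $L_r$ visits in such a window with probability at most $e^{-L_r/4}\le(2n)^{-6}$.

There are at most $2n$ bins at levels $r>\epsilon$. So with probability at least $1-1/(4n^2)$, every active group at these levels completes within one such window. Let

$$t_r\doteq K\ell\,\big(r^{-2-d}+r^{-2-2d}/s\big).$$

Finishing all levels down to $r$ then takes $O(t_r)$ rounds of $Q_X$, or $O(r^{-\gamma}t_r)$ rounds of $P_X$.

If $\epsilon\ge C_0e_\gamma(n_P/(K\ell),s)$ with $C_0$ large, all levels $r>\epsilon$ are finished before the shift. Otherwise $\epsilon\ge e_0(n_Q/(K\ell),s)$, and the number of post-shift rounds with $r_t=r$ is $\lesssim t_r\lesssim n_Q(\epsilon/r)^{2+d}$. In both cases (10) yields

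$$\mathbb E\,\mathbf R_n^Q\lesssim n_Q\epsilon^{1+\alpha}\Big(1+\sum_{r>\epsilon}(\epsilon/r)^{1+d-\alpha}\Big)+n_Qn^{-2}\lesssim n_Q\epsilon^{1+\alpha}.\qquad∎$$

### D.2 Proof of Theorem 4(b)

**The instances.** Let $h$ be the largest dyadic number at most $c_2\,\epsilon'(n_P,n_Q,S)$, for a small constant $c_2$. Note that $h\le c_2$. Let $M=h^{-d}$ and $m=\lceil h^\alpha M/2\rceil\le h^\alpha M$.

Draw $\theta$ uniformly among the vectors in $\{-1,0,1\}^{T_h}$ with exactly $m$ nonzero entries, and use $f^1_\theta$ from Appendix C.1. Let $Q_X$ be uniform on $[0,1]^d$, and let

$$P_X=\tfrac12h^\gamma Q_X+(1-\tfrac12h^\gamma)\,\mathrm{Unif}(\Gamma).$$

Definition 5 holds by the first term for cubes of side at most $h$, and by (6) for larger cubes. Since $\alpha\le1$,

$$Q_X(\delta_f\le u)\le h^\alpha\min\{1,4du/h\}\le(4du)^\alpha,$$

so Definition 4 holds as well.

Fix $t>n_P$, and let $B^*$ be uniform among the bins with $\theta_B\ne0$. We have $m\int\varphi_B\gtrsim h^{1+\alpha}$, and all bumps are translates of one another. It therefore suffices to show that every guess of $\theta_{B^*}$ from $(W_{t-1},B^*)$ errs with probability at least $1/8$.

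Suppose first that $\epsilon'=S^{-1/(d-\alpha)}$. Then $m\ge4S$ for small $c_2$, and the claim follows from (5) after conditioning on the support of $\theta$. So assume from now on that

$$h\le c_2\min\{e_0(n_Q,S),\ e_\gamma(n_P,S)\}.\tag{11}$$

**Reduction to a perturbation of one bin.** We can generate $(\theta,B^*)$ as follows. Draw $\theta^0$ uniformly with $m-1$ nonzero entries, pick $B^*$ uniformly among its at least $M/2$ zero bins, and give $B^*$ a uniform sign.

Condition on $\theta^0$ and on $X_1,\dots,X_{t-1}$. Let $\mathbb P_0$ be the law of $W_{t-1}$ under $\theta^0$. Let $\mathbb P_{B,\pm}$ be its law when the zero bin $B$ is given the sign $\pm$. Let $\overline{\mathrm{KL}}$ be the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{B^*,\pm})$ over $\theta^0$, the covariates, $B^*$ and the sign.

By the triangle inequality for total variation and Pinsker's inequality, the error probability is at least $\frac12-(\overline{\mathrm{KL}}/2)^{1/2}$. It remains to show that $\overline{\mathrm{KL}}\le1/4$.

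From here on, a *visit* is a covariate in the interior of a bin. Each bin receives at most $\mu\doteq n_Ph^{d+\gamma}+n_Qh^d$ visits in expectation. Each visit contributes at most $h^2$ to the divergence, so

$$\overline{\mathrm{KL}}\le\mu h^2.\tag{12}$$

**Using the memory bound.** Cut rounds $1,\dots,t-1$ into blocks, closing a block as soon as some bin has received $1/h$ visits in it. Let $p$ be the number of blocks, which depends only on the covariates.

**Lemma 3.** *For either sign, $\sum_{B:\,\theta_B^0=0}\mathrm{KL}(\mathbb P_0\|\mathbb P_{B,\pm})\le2hSp$.*

*Proof.* Fix a block and the state entering it. The state $W'$ leaving it is a function of the block's rewards. The likelihood ratio of these rewards is

$$\Lambda_B=\prod_{j}\big(1\pm2\varphi_B(X_j)\zeta_j\big),\qquad\zeta_j=2Y_j^1-1,$$

where $j$ ranges over the at most $1/h$ visits to $B$ in the block. Under $\theta^0$, these $\zeta_j$ are independent uniform signs. So the $\Lambda_B$ are independent and have mean $1$.

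Since $2\varphi_B\le h/2$, we have $\Lambda_B\in[1/2,2]$, and flipping one $\zeta_j$ changes $\Lambda_B$ by at most $2h$. The bounded-differences inequality gives $\mathbb E_0\,e^{y(\Lambda_B-1)}\le e^{y^2h/2}$ for all real $y$.

Consider a value $w$ of $W'$, with probability $p_w>0$ under $\theta^0$. Put $z_B=\mathbb E_0[\Lambda_B-1\mid W'=w]\ge-1/2$. Under the perturbation of $B$, this value has probability $p_w(1+z_B)$. By Jensen's inequality and independence,

$$e^{\|z\|_2^2/h}\le\frac1{p_w}\,\mathbb E_0\exp\Big(\frac1h\sum_Bz_B(\Lambda_B-1)\Big)\le\frac{e^{\|z\|_2^2/(2h)}}{p_w}.$$

Thus $\|z\|_2^2\le2h\log(1/p_w)$.

We have $\sum_wp_wz_B(w)=0$, and $y-\log(1+y)\le y^2$ for $y\ge-1/2$. The divergences of $W'$ therefore sum, over $B$, to at most

$$\sum_wp_w\|z(w)\|_2^2\le2h\sum_wp_w\log(1/p_w)\le2hS.$$

The states at the ends of blocks form a Markov chain under each law. The chain rule and data processing conclude the proof. ∎

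**Counting blocks.** Given the total number $N$ of visits, their bins are i.i.d. uniform, and $\mathbb EN\le M\mu$. At most $6hN/M$ blocks contain more than $M/(6h)$ visits.

A closed block with at most $M/(6h)$ visits requires some bin to appear $1/h$ times within that many consecutive visits. By the Chernoff bound, this has probability at most $M2^{-1/h}$ for each starting visit. Hence, for small $c_2$,

$$\mathbb Ep\le1+\mu\big(6h+M^22^{-1/h}\big)\le1+7h\mu.$$

Lemma 3 now gives $\overline{\mathrm{KL}}\le(4hS/M)(1+7h\mu)$. Use this bound when $S\le M$, and (12) otherwise. With (11), we obtain

$$\overline{\mathrm{KL}}\le4h+28\,\big(n_Ph^{2+d+\gamma}+n_Qh^{2+d}\big)\min\{1,Sh^d\}\le4c_2+56c_2.$$

This is at most $1/4$ for small $c_2$. ∎
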